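# On the Perturbation Scale in Zeroth-Order Federated Tuning: Tight Error Floors under Low Effective Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order federated tuning evaluates the loss only at weights perturbed by Gaussian noise of scale $\mu$. Ling et al. state that, when the Hessian has effective rank $r$, the resulting error of FedMeZO vanishes as the model and the federation grow. We determine the true worst-case error, in squared gradient norm and up to absolute constants. For an $L$-smooth loss with initial gap $\Delta$ in high dimension, FedMeZO stalls at $\Theta(\mu L\sqrt{rL\Delta})$. This floor is linear in $\mu$, and neither more clients nor different learning rates remove it. The best method that uses $Q$ evaluations at scale at least $\mu$ has floor
$$\Theta\Big(\frac{\mu^2L^2r^2}{r+\log Q}\Big),$$
once $Q$ exceeds a threshold independent of the dimension. The lower bound holds for noiseless convex losses, and the upper bound for noisy, heterogeneous, nonconvex ones. Tuning $\mu$ does not close the gap. With losses rounded to precision $\delta$, FedMeZO has floor $\widetilde\Omega(\delta^{2/3})$ at every scale, while a simple variant reaches $O(\delta)$.

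## 1 Introduction

Zeroth-order optimization lets a client tune a large language model with about the memory needed for inference [2]. The client draws a Gaussian vector $z$, runs forward passes at $\theta\pm\mu z$, and steps along $z$ according to the difference of the two losses. The scale $\mu$ cannot be arbitrarily small, because rounding would erase that difference.

Ling et al. [1] combine this estimator with federated averaging and call the result FedMeZO. Their experiments use $\mu=10^{-3}$ with 16-bit weights. Their analysis assumes a Hessian of effective rank $r$ and charges the perturbation an error of order $\mu^2L^3/(dNH)$, for $d$ parameters, $N$ clients and $H$ local steps. They accordingly take $\mu=(NH)^{1/4}r^{-1/2}$, a scale that grows with the federation. We ask how much of this benefit is possible:

(**Q1**) What does a fixed perturbation scale cost FedMeZO? (**Q2**) How far can any method lower that cost by using more clients and rounds? (**Q3**) Does the difference survive when $\mu$ is tuned to the available precision?

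Our contributions are the following.

- **The floor of FedMeZO.** We prove matching bounds of order $\mu L\sqrt{rL\Delta}$ in high dimension (Theorems 3.1 and 3.2). The lower bound is a counterexample to the convergence corollaries of [1], even with identical clients and no sampling noise.
- **The optimal floor.** We prove matching bounds of order $\mu^2L^2r^2/(r+\log Q)$ over all methods that evaluate only perturbed weights (Theorems 3.3 and 3.4). The admissible scale can therefore grow with the budget $Q$, but only as $\sqrt{\log Q}$.
- **A repair.** A variant with occasional random jumps has error $O(\sqrt{r/(NHT)})+O(rL^2\mu^2)$ after $T$ rounds, up to a lower-order term (Theorem 3.5). It tolerates polynomially coarser rounding than FedMeZO (Corollary 3.6).

## 2 Preliminaries

### 2.1 Background and Related Works

**Perturbation error under low effective rank.** The two-point estimator is unbiased for the gradient of the Gaussian-smoothed loss [6]. Relative to the true gradient, its squared bias is at most $\mu^2L^2d$ [7]. Under an effective rank assumption, Li et al. [3] prove a federated rate whose perturbation term is of order $\mu^2L^2d^3$. They also point out a sign error in the proof of [1].

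The closest result is due to Akiyama [4]. If the absolute Hessian eigenvalues sum to at most $rL$ at every point, the two-point method has floor at most $78\mu^2L^2r^2$. Theorem 3.4 lowers this by a factor of order $r+\log Q$ with a different method, under a weaker curvature condition. Theorem 3.3 shows that no method does better. The condition of [4], like that of [8], also limits negative curvature. The assumption of [1, 2] does not, and we show that this changes the exponent of $\mu$ for FedMeZO.

Peng et al. [5] determine the query complexity under one-sided curvature bounds when exact values are available at arbitrary points. No floor arises in their model.

**Earlier ideas used here.** Our optimal method is an evolution strategy with soft selection. On a spherical quadratic, the residual error of best-of-$n$ selection at fixed mutation strength is classical [9] and has the same $1/\log n$ dependence. Our potential is a finite-sample version of local entropy [10], differentiated as in Chatterjee's proof of the Sudakov–Fernique inequality [11]. Hiding the optimum in a region that queries miss is a standard lower-bound device [12], and using noise to exploit negative curvature goes back at least to [13]. Gaussian Poincaré estimates for the two-point method also appear in [4].

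### 2.2 Problem Formulation

**Federated learning.** The loss is $f=\frac1N\sum_i f_i$, where $f_i(\theta)=\mathbb E_{\mathcal B}F_i(\theta,\mathcal B)$ and $\theta\in\mathbb R^d$. All methods start at $0$. An instance is *exact* if every $F_i(\cdot,\mathcal B)$ equals $f$. Throughout, $z$ is standard Gaussian, $2\le r\le d$, and
$$\tau=rL,\qquad f^*=\inf f,\qquad f_\mu(\theta)=\mathbb Ef(\theta+\mu z),\qquad \|v\|_A^2=v^\top Av .$$
The letters $c,C$ denote positive absolute constants.

**The FedMeZO algorithm.** In round $t$, each client starts from the server's point $\theta^t$ and takes $H$ steps $\theta\leftarrow\theta-\eta e_i(\theta)$, where
$$e_i(\theta)=\frac{F_i(\theta+\mu z,\mathcal B)-F_i(\theta-\mu z,\mathcal B)}{2\mu}\,z$$
uses a fresh $z$ and a fresh minibatch $\mathcal B$. The server averages the results to obtain $\theta^{t+1}$.

**Definition 2.1 (Methods at Scale $\mu$).** A *$\mu$-method with budget $Q$* is an adaptive randomized algorithm that performs each of the following operations at most $Q$ times.

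- *Probe.* Choose a center $\theta$ and a scale $\nu\ge\mu$, then receive a fresh $z$. The points $\theta\pm\nu z$ become available.
- *Forward pass.* Obtain $F_i(w,\mathcal B)$ at an available point $w$, on any client, with a fresh or reused minibatch.

The method knows the scalar parameters of the problem. Its communication and computation are unrestricted, and it may output any point.

FedMeZO is a $\mu$-method with $Q=2NHT$.

### 2.3 Lemmas and Assumptions

**Assumption 1 (Regularity).** We have $f\in C^2$ and $f(0)-f^*\le\Delta$. Each $F_i(\cdot,\mathcal B)$ is $L$-smooth, and for some $\kappa\ge1$ and $\sigma\ge0$,
$$\mathbb E_{\mathcal B}\|\nabla F_i(\theta,\mathcal B)\|^2\le\kappa\|\nabla f(\theta)\|^2+\sigma^2 .$$

This covers both the i.i.d. and the non-i.i.d. setting of [1], with $\kappa=2c_g(1+c_h)$ and $\sigma^2=\sigma_g^2+2c_g\sigma_h^2$ in their notation.

**Assumption 2 (Global Effective Rank).** There is a matrix $0\preceq\mathcal H\preceq LI$ with $\operatorname{tr}\mathcal H\le r\|\mathcal H\|_{\rm op}$ such that $\nabla^2f\preceq\mathcal H$ everywhere.

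**Assumption 3 (Pointwise Effective Rank).** At every point, the positive eigenvalues of $\nabla^2f$ sum to at most $\tau$.

Assumption 2 implies Assumption 3. The condition of [1, 2] asks for such a matrix on a ball around each iterate. Imposed around every point, with $0\preceq\mathcal H\preceq LI$, it lies between the two. The methods are never given $\mathcal H$.

The first lemma bounds the change of the gradient under a perturbation by the loss that the perturbation removes.

**Lemma 2.2 (Bias and Loss Drop).** Under Assumptions 1 and 2, put
$$V(\theta)=\mathbb E\|\nabla f(\theta+\mu z)-\nabla f(\theta)\|^2,\qquad J=f-f_\mu+\tfrac{\mu^2}2\operatorname{tr}\mathcal H,\qquad D=f_\mu-f^* .$$
Then:

(a) $\|\nabla f_\mu-\nabla f\|^2\le V\le\min\{\mu^2L^2d,\ 8LJ+2L\tau\mu^2\}$.

(b) If $\mu^2\tau\le\Delta$, then $J\le\mu\sqrt{\tau/\Delta}\,(D+2\Delta)$.

**Lemma 2.3 (Moments at Any Scale).** Under Assumption 1, $\mathbb Ee_i(\theta)=\nabla(f_i)_\mu(\theta)$. For every $A\succeq0$,
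$$\mathbb E\|e_i(\theta)\|_A^2\le6\operatorname{tr}A\,\big(\kappa\,\mathbb E\|\nabla f(\theta+\mu z)\|^2+\sigma^2\big).$$

**Lemma 2.4 (Small Balls).** For $a\in\mathbb R^m$, $\nu\ge\mu$ and $z\sim\mathcal N(0,I_m)$,
$$\Pr\big(\|a+\nu z\|\le\mu\sqrt m/2\big)\le e^{-0.3m}.$$

## 3 Main Results

### 3.1 Error Floor of FedMeZO

Define
$$\Phi=\min\big\{L\Delta,\ \mu L\sqrt{rL\Delta},\ \mu^2L^2d\big\}.$$
The middle term is the smallest on the range $\sqrt{r\Delta/L}\,/d\le\mu\le\sqrt{\Delta/(rL)}$.

**Theorem 3.1 (Lower Bound for FedMeZO).** Let $\mu>0$.

(a) There is an exact instance satisfying Assumptions 1 and 2, with $\|\nabla f(0)\|^2\ge\Phi/2048$, on which the following holds. With probability at least $1-NHTe^{-0.3(d-1)}$, every estimate computed by FedMeZO in $T$ rounds is zero. On this event $\theta^0=\dots=\theta^T=0$, for any choice of learning rates.

(b) If Assumption 3 replaces Assumption 2, the same holds with $\min\{L\Delta,\mu^2L^2d\}$ in place of $\Phi$.

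The instance in (a) satisfies the hypotheses of [1] with $\sigma_g=\sigma_h=0$. Fix all parameters except $d$, take $T=d^2$, and use their learning rate, which is then of order $1/d$. The bounds in their Corollaries 3.2, 3.3, 3.5 and 3.6 tend to zero as $d\to\infty$. Yet $\min_t\mathbb E\|\nabla f(\theta^t)\|^2$ stays above a positive constant, so those corollaries are false as stated.

**Theorem 3.2 (Matching Upper Bound for FedMeZO).** Let Assumptions 1 and 2 hold, and let $\mu^2\tau\le\Delta$. Put $S^2=\sigma^2+4\kappa L\Delta$ and $\alpha=\eta H$. Suppose that
$$\alpha\le\min\Big\{\frac1{2L},\ \sqrt{\frac{NH\Delta}{96\tau S^2T}}\Big\},$$
and, if $H>1$, also that
$$\alpha\le\min\Big\{\frac1{5L\sqrt{\kappa d}},\ \Big(\frac{\Delta}{48L^2dS^2T}\Big)^{1/3}\Big\}.$$
Then FedMeZO satisfies
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\theta^t)\|^2\le\frac{8\Delta}{\alpha T}+68\,\Phi .$$

With the largest allowed $\alpha$, the first term is $O\big(\sqrt{rL\Delta S^2/(NHT)}\big)$ plus terms of order $T^{-2/3}$ and $T^{-1}$. These lower-order terms involve $d$ only when $H>1$. The error reaches $O(\Phi)$ after polynomially many rounds, and by Theorem 3.1 it can remain $\Omega(\Phi)$ for exponentially many.

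This answers **Q1**. A global effective rank bound gives FedMeZO a dimension-free floor, but that floor is linear in $\mu$ and independent of $N$ and $H$. By Theorem 3.1(b), a pointwise bound is not enough for FedMeZO.

### 3.2 Error Floor of Arbitrary Methods

Define
$$\Psi=\min\Big\{L\Delta,\ \frac{\mu^2L^2r^2}{r+\log Q}\Big\}.$$

**Theorem 3.3 (Lower Bound for All Methods).** Let $Q\ge1$ and $d\ge7(r+\log Q)$. There are two exact convex instances satisfying Assumptions 1 and 2 with the following property. Every $\mu$-method with budget $Q$ has, on at least one of them, an output $\hat\theta$ with
$$\Pr\big(\|\nabla f(\hat\theta)\|^2\le10^{-6}\,\Psi\big)<2/3 .$$
This remains true if forward passes also return gradients.

**Theorem 3.4 (Matching Upper Bound).** Put $Z=\kappa r+(\sigma^2+\kappa L\Delta)/(\mu L)^2$, and let $Q\ge CZ^8$. There is a $\mu$-method with budget $Q$ such that, under Assumptions 1 and 3 and in every dimension,
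$$\Pr\big(\|\nabla f(\hat\theta)\|^2\le C\,\Psi\big)\ge2/3 .$$

The lower bound uses the stronger curvature assumption and the upper bound uses the weaker one. Hence $\Psi$ is the optimal floor on every intermediate class, including the $L$-smooth losses satisfying the conditions of [1, 2], [4] or [8].

The method repeatedly draws many perturbations of the current point and moves to one with a low loss. Averaging gradient estimates leaves their bias unchanged. Selection uses the tails of the Gaussian, which yields the factor $\log Q$.

This answers **Q2**. Beyond the threshold $CZ^8$, more evaluations change the floor by only a constant factor until $\log Q$ exceeds $r$. After that the floor decays as $1/\log Q$.

### 3.3 Implications

When $\log Q\le r$, the optimal floor has order $rL^2\mu^2$, and a much simpler method attains it. We call it *FedMeZO with jumps*. Given a step size $\alpha$, let $p=10\alpha L/(1+10\alpha L)$. In each round:

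- With probability $p$, the server sets $\theta^{t+1}=\theta^t+\mu z$ for a fresh $z$.
- Otherwise each client computes $H$ independent estimates at $\theta^t$, without moving between them. The server sets $\theta^{t+1}=\theta^t-\alpha\bar e$, where $\bar e$ is the mean of the $NH$ estimates.

Both updates can be applied in place from seeds and scalars.

**Theorem 3.5 (Convergence with Jumps).** Let Assumptions 1 and 2 hold. Allow each forward pass an error of absolute value at most $\delta\ge0$, given by an arbitrary function of $(i,w,\mathcal B)$. If $\alpha\le\min\{1/L,\ NH/(48\kappa\tau)\}$, then FedMeZO with jumps satisfies
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\theta^t)\|^2\le\frac{44\Delta}{\alpha T}+\frac{24\alpha\tau\sigma^2}{NH}+30rL^2\mu^2+\frac{5\delta^2}{\mu^2}.$$

After optimizing $\alpha$, the first two terms are
$$O\Big(\sqrt{\frac{rL\Delta\sigma^2}{NHT}}+\frac{L\Delta}T\Big(1+\frac{\kappa r}{NH}\Big)\Big).$$
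This is the speedup sought in [1], with $r^{1/2}$ in place of $r^{3/2}$ and no dependence on $d$.

The table gives the largest scale that permits $\|\nabla f\|\le\varepsilon$ under Assumption 2. It is stated up to constants, for $\varepsilon^2\le cL\Delta$, a sufficient budget and large $d$.

| Method | Floor | Largest admissible $\mu$ |
|---|---|---|
| FedMeZO | $\mu L\sqrt{rL\Delta}$ | $\varepsilon^2/(L\sqrt{rL\Delta})$ |
| FedMeZO with jumps | at most $rL^2\mu^2$ | at least $\varepsilon/(L\sqrt r)$ |
| Best $\mu$-method | $\mu^2L^2r^2/(r+\log Q)$ | $\varepsilon\sqrt{r+\log Q}/(rL)$ |

FedMeZO could compensate by taking a smaller $\mu$, but finite precision limits this.

**Corollary 3.6 (Rounded Losses).** Let Assumptions 1 and 2 hold, with losses rounded to the nearest multiple of $2\delta$. Suppose that $\ell=\log(4NHT)\le0.3(d-1)$. For every $\mu>0$ there is an exact instance on which FedMeZO stays at $0$ with probability at least $1/2$, although
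$$\|\nabla f(0)\|^2\ge c\min\Big\{L\Delta,\ \Big(\frac{rL^3\Delta\,\delta^2}{\ell}\Big)^{1/3},\ L\delta\sqrt{d/\ell}\Big\}.$$
FedMeZO with jumps and $\mu^2=\delta/(L\sqrt r)$ has floor at most $35\sqrt r\,L\delta$.

This answers **Q3**. In high dimension, FedMeZO needs precision $\delta=\widetilde O(\varepsilon^3)$ whatever its scale, whereas precision of order $\varepsilon^2$ suffices with jumps.

## 4 Proof Outline

**Theorems 3.1 and 3.2.** In $m$ coordinates, probes almost never enter a given ball of radius $\mu\sqrt m/2$. We build a loss that is even outside this ball, so all symmetric differences vanish. A concave peak inside the ball offsets the curvature of an odd term, which creates a gradient at the origin. The flanks of the peak can be flattened with curvature $\tau/m$ and a total drop of $\Delta$. This permits a slope of order $\sqrt{\tau\Delta/m}$, and so a drop of order $\mu\sqrt{\tau\Delta}$ across the ball. Lemma 2.2(b) shows that no larger drop is possible.

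**Theorem 3.3.** We spread the curvature over $m\asymp r+\log Q$ coordinates, enough for all $Q$ probes to miss the ball. Outside it, the squared gradient is at least of order $(\tau/m)^2\mu^2m$. Inside it we hide the minimizer.

**Theorem 3.4.** The Laplacian of the soft minimum of $n$ losses contains a negative multiple of the squared gradient at the selected point. This term degenerates when one candidate has most of the weight. In that case the selected loss lies far below the soft minimum, so the step makes progress anyway.

**Theorem 3.5.** By Lemma 2.2(a), bias costs a gradient step at most $O(\alpha LJ)$ beyond the target floor. A jump gains $J$ at a price of at most $\mu^2\tau/2$. Our choice of $p$ cancels the two terms in $J$.

## 5 Conclusion

Under low effective rank, a fixed perturbation scale costs FedMeZO an error linear in $\mu$. It costs the best method an error quadratic in $\mu$, which a larger federation reduces only logarithmically. These are worst-case results, and we have not tested whether the hard instances resemble language-model losses. The constants and the threshold $CZ^8$ are not optimized. We also leave open whether the logarithmic gain is attainable from symmetric differences alone.

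# Appendix

Appendix A proves the lemmas and Appendix B proves the main results. Besides Gaussian integration by parts, we use three standard facts.

- **(F1)** A nonnegative $L$-smooth function $g$ satisfies $\|\nabla g\|^2\le2Lg$.
- **(F2)** The Gaussian Poincaré inequality: $\operatorname{Var}g(x+\nu z)\le\nu^2\,\mathbb E\|\nabla g(x+\nu z)\|^2$.
- **(F3)** If $g\in C^2$ has a polynomially bounded Hessian, then
$$\mathbb Eg(x+\sqrt s\,z)=g(x)+\tfrac12\int_0^s\mathbb E\operatorname{tr}\nabla^2g(x+\sqrt v\,z)\,dv .$$

## A Full Proofs of Lemmas

### A.1 Proof of Lemma 2.2

(a) The first inequality is Jensen's, and $V\le\mu^2L^2d$ follows from smoothness.

The function $\psi=\frac12\|\cdot\|_{\mathcal H}^2-f$ is convex and $2L$-smooth, and $J(\theta)=\mathbb E\psi(\theta+\mu z)-\psi(\theta)$. Apply (F1) to $w\mapsto\psi(w)-\psi(\theta)-\langle\nabla\psi(\theta),w-\theta\rangle$ and average over $w=\theta+\mu z$. This gives
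$$\mathbb E\|\nabla\psi(\theta+\mu z)-\nabla\psi(\theta)\|^2\le4LJ(\theta).$$
Since $\nabla f(w)=\mathcal Hw-\nabla\psi(w)$ and $\mathbb E\|\mu\mathcal Hz\|^2\le\mu^2L\tau$, we obtain $V\le8LJ+2L\tau\mu^2$.

(b) The function $j(s)=\mathbb E\psi(\theta+sz)-\psi(\theta)$ is convex, with $j(0)=0$ and $j(\mu)=J$. Take $s=2\sqrt{\Delta/\tau}\ge2\mu$. Then
$$J\le\frac\mu s\,j(s)\le\frac\mu s\Big(f(\theta)-f^*+\frac{s^2\tau}2\Big)\le\frac\mu s\,(J+D+2\Delta).$$
As $\mu/s\le1/2$, this yields $J\le(2\mu/s)(D+2\Delta)$. ∎

### A.2 Proof of Lemma 2.3

Fix $\mathcal B$ and write $e_i(\theta)=a(z)z$. The function $a$ is odd, and
$$\nabla a(z)=\tfrac12\big(\nabla F_i(\theta+\mu z,\mathcal B)+\nabla F_i(\theta-\mu z,\mathcal B)\big).$$
Integration by parts gives $\mathbb E[az]=\mathbb E\nabla a$. Averaging over $\mathcal B$ proves the first claim.

In an eigenbasis of $A$, integration by parts also gives
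$$\mathbb E[z_j^2a^2]=\mathbb Ea^2+2\mathbb E[z_ja\,\partial_ja]\le\mathbb Ea^2+\tfrac12\mathbb E[z_j^2a^2]+2\mathbb E(\partial_ja)^2 .$$
Since $\mathbb Ea=0$, (F2) gives $\mathbb Ea^2\le\mathbb E\|\nabla a\|^2$. Hence
$$\mathbb E[z_j^2a^2]\le6\,\mathbb E\|\nabla a\|^2\le6\,\mathbb E\|\nabla F_i(\theta+\mu z,\mathcal B)\|^2 .$$
Sum against the eigenvalues of $A$, average over $\mathcal B$, and use Assumption 1. ∎

### A.3 Proof of Lemma 2.4

A Gaussian integral gives
$$\mathbb E\exp\Big(-\frac{3\|a+\nu z\|^2}{2\mu^2}\Big)\le(1+3\nu^2/\mu^2)^{-m/2}\le2^{-m}.$$
By Markov's inequality, the probability is at most $e^{3m/8}2^{-m}\le e^{-0.3m}$. ∎

## B Full Proofs of Theorems

Both lower bounds use coordinates $(x,y)\in\mathbb R\times\mathbb R^m$ with $m\ge r/2$, and the quantities
$$\lambda=\frac\tau{2m},\qquad R=\frac{\mu\sqrt m}2,\qquad\mathcal H=\operatorname{diag}(L,\lambda I_m).\tag{1}$$
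Then $\lambda R^2=\tau\mu^2/8$, $\|\mathcal H\|_{\rm op}=L$, and $\operatorname{tr}\mathcal H=L+\tau/2\le rL$.

They also use the $C^2$ cutoff $\chi(u)=(1-\|u\|^2)_+^3$. On the unit ball,
$$\nabla\chi=-6(1-\|u\|^2)^2u,\qquad\nabla^2\chi=-6(1-\|u\|^2)^2I+24(1-\|u\|^2)uu^\top .$$
Therefore $\|\nabla\chi\|\le2$ and $\|\nabla^2\chi\|_{\rm op}\le6$ everywhere.

### B.1 Proof of Theorem 3.1

(a) Take $m=d-1\ge d/2$ in (1). Put $B=\Phi/(256L)$ and $\omega=\sqrt{L/(8B)}$. Then
$$B\le\Delta/256,\qquad B\le\mu\sqrt{\tau\Delta}/256,\qquad B\le LR^2/32 .$$
With $g(u)=\sqrt{1+\|u\|^2}-1$, define
$$f(x,y)=\frac\lambda2\|y\|^2-24B\,g(y/R)+B\sin(\omega x)\,\chi(y/R).$$

*Curvature.* We have $(1+\|u\|^2)^{-3/2}I\preceq\nabla^2g(u)\preceq I$. The Hessian of the second term in $y$ therefore lies between $-24BR^{-2}I$ and $0$. It is at most $-8BR^{-2}I$ when $\|y\|\le R$.

The Hessian of $(v,u)\mapsto\sin(v)\chi(u)$ has norm at most $6+2=8$. So the Hessian of the third term lies between $\pm\operatorname{diag}(L,8BR^{-2}I)$, and it vanishes when $\|y\|\ge R$. Adding the three terms gives
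$$-LI\preceq-\operatorname{diag}(L,32BR^{-2}I)\preceq\nabla^2f\preceq\mathcal H .$$

*Initial gap and gradient.* Since $f(0)=0$ and $g(u)\le\|u\|$,
$$f(0)-f^*\le\frac{(24B)^2}{2\lambda R^2}+B=\frac{2304B^2}{\tau\mu^2}+B\le\Delta .$$
Also $\|\nabla f(0)\|^2=B^2\omega^2=LB/8=\Phi/2048$.

*The run.* If $\|y\|\ge R$, then $f(x,y)=f(-x,-y)$. By Lemma 2.4, all $NHT$ vectors $\mu z$ lie in this region except with probability $NHTe^{-0.3m}$. On that event, by induction, every estimate is computed at $0$ and equals zero.

(b) Keep $m$ and $R$. Take $B=\min\{\Delta,LR^2/14\}$, $\omega^2=L/(14B)$, and
$$f(x,y)=B\,(1+\sin\omega x)\,\chi(y/R).$$
The Hessian of $(1+\sin v)\chi(u)$ has norm at most $14$, so $f$ is $L$-smooth.

The Hessian of $f$ is negative semidefinite on $\{(0,v):v\perp y\}$, a subspace of codimension at most two. It thus has at most two positive eigenvalues, and Assumption 3 holds.

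Moreover $f\ge0$, $f(0)=B\le\Delta$, and
$$\|\nabla f(0)\|^2=LB/14\ge\min\{L\Delta,\mu^2L^2d\}/2048 .$$
Finally $f=0$ when $\|y\|\ge R$, so the run behaves as in (a). ∎

### B.2 Proof of Theorem 3.2

Put $W=\sigma^2+2\kappa LD$. By (F1) and Lemma 2.3,
$$\mathbb E\|e_i(\theta)\|_A^2\le6\operatorname{tr}A\cdot W(\theta).\tag{2}$$
The function $D$ is nonnegative and $L$-smooth, so (F1) gives $D(\theta')\le2D(\theta)+L\|\theta'-\theta\|^2$. Hence
$$W(\theta')\le2W(\theta)+2\kappa L^2\|\theta'-\theta\|^2 .\tag{3}$$

*Local drift.* Condition on the starting point $\theta$ of a round. Let $\theta_i^k$, $0\le k<H$, be the local iterates, and put $u=\max_{i,k}\mathbb E\|\theta_i^k-\theta\|^2$. This is finite by (2), (3) and induction on $k$.

If $H=1$, then $u=0$. Otherwise, Cauchy–Schwarz, (2) and (3) give
$$u\le6\alpha^2d\,\big(2W(\theta)+2\kappa L^2u\big).$$
Since $24\alpha^2d\kappa L^2\le1$, we get $u\le24\alpha^2d\,W(\theta)$. In both cases $\mathbb EW(\theta_i^k)\le4W(\theta)$.

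*One round.* Write the next point as $\theta^+=\theta-\alpha(G+\Xi)$, where
$$G=\frac1{NH}\sum_{i,k}\nabla(f_i)_\mu(\theta_i^k).$$
The remainder $\Xi$ is a mean of $NH$ martingale differences. Therefore
$$\mathbb E\,\Xi=0,\qquad\mathbb E\|\Xi\|_{\mathcal H}^2\le\frac{24\tau W(\theta)}{NH},\qquad\mathbb E\|G-\nabla f_\mu(\theta)\|^2\le L^2u .$$
Because $\nabla^2f_\mu\preceq\mathcal H$,
$$\mathbb ED(\theta^+)\le D(\theta)-\alpha\,\mathbb E\langle\nabla f_\mu(\theta),G\rangle+\alpha^2L\,\mathbb E\|G\|^2+\alpha^2\,\mathbb E\|\Xi\|_{\mathcal H}^2 .$$
Use $-2\langle a,b\rangle=\|a-b\|^2-\|a\|^2-\|b\|^2$ and $\alpha L\le1/2$ to obtain
$$\mathbb ED(\theta^+)\le D(\theta)-\frac\alpha2\|\nabla f_\mu(\theta)\|^2+\gamma W(\theta),\qquad\gamma=\frac{24\alpha^2\tau}{NH}+12\alpha^3L^2d\,\mathbf 1_{H>1}.$$

*All rounds.* The step size conditions give $T\gamma S^2\le\Delta/2$, and (F3) gives $D(0)\le3\Delta/2$. Also, $\mathbb ED\le2\Delta$ implies $\mathbb EW\le S^2$. By induction, for all $t\le T$,
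$$\mathbb ED(\theta^t)+\frac\alpha2\sum_{s<t}\mathbb E\|\nabla f_\mu(\theta^s)\|^2\le2\Delta .$$
Lemma 2.2 and $\mu^2\tau\le\Delta$ now give
$$\mathbb EV(\theta^t)\le\min\{\mu^2L^2d,\ 34\mu L\sqrt{\tau\Delta}\}\le34\Phi .$$
The theorem follows from $\|\nabla f\|^2\le2\|\nabla f_\mu\|^2+2V$. ∎

### B.3 Proof of Theorem 3.3

Put $\Lambda=r+\log Q$ and take $m=\lceil6\Lambda\rceil$ in (1). Then $m+1\le7\Lambda\le d$. The losses will ignore the remaining coordinates. Let
$$w=(\sqrt L\,x,\sqrt\lambda\,y),\qquad\rho^2=\lambda R^2=\tau\mu^2/8,\qquad a^2=\min\{\Delta/2,\ \rho^2/1600\},$$
and define
$$f_0=\tfrac14\|w\|^2,\qquad f_\pm=f_0\pm a\,w_1\,\chi(w/\rho).$$

*The assumptions hold.* The Hessian of $u\mapsto u_1\chi(u)$ has norm at most $10$, and $10a/\rho\le1/4$. So the Hessian of $f_\pm$ in the variable $w$ lies between $I/4$ and $3I/4$. In the original variables, $0\preceq\nabla^2f_\pm\preceq\mathcal H$. Strong convexity in $w$ bounds the initial gap by $2a^2\le\Delta$.

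*No output works for both.* Let $\varepsilon^2=10^{-6}\Psi$. Using $m\le7\Lambda$ and $\tau^2/\Lambda\le L\tau$, we have
$$\varepsilon^2\le\frac{\mu^2\tau^2}{1024m}=\frac{\lambda\rho^2}{64},\qquad\varepsilon^2\le\min\Big\{\frac{L\Delta}{18},\frac{L\tau\mu^2}{115200}\Big\}=\frac{La^2}9 .$$
Suppose that both $\|\nabla f_+\|$ and $\|\nabla f_-\|$ are at most $\varepsilon$ at some point. The half-sum of the two gradients is $\nabla f_0$, so $\sqrt\lambda\,\|w\|/2\le\varepsilon$. Thus $u=w/\rho$ has norm at most $1/4$. The $x$-coordinate of their half-difference is then
$$\sqrt L\,a\,\big(\chi(u)+u_1\partial_1\chi(u)\big)\ge\sqrt L\,a\,(1-9\|u\|^2)\ge\tfrac7{16}\sqrt L\,a>\varepsilon ,$$
which is a contradiction.

*The method cannot tell them apart.* Run it on $f_0$, $f_+$ and $f_-$ with the same randomness. The three losses and their gradients agree where $\|y\|>R$.

Apply Lemma 2.4, conditionally on the past, to each probe of the run on $f_0$. All available points satisfy $\|y\|>R$, except with probability
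$$2Qe^{-0.3m}\le2e^{-3.6}<0.06 .$$
Outside that event the three runs coincide, and their common output fails on $f_+$ or on $f_-$. The two success probabilities therefore sum to at most $1.06$. ∎

### B.4 Proof of Theorem 3.4

If $\Psi=L\Delta$, output $0$ and use (F1). Otherwise put $n=\lceil Q^{1/6}\rceil$ and $\ell=\log(n/4)$. For a large enough constant in $Q\ge CZ^8$, we have $\ell\ge\frac1{12}\log Q\ge1$. Choose
$$(\nu,h)=\begin{cases}(0,\ \mu)&\text{if }\log Q\ge r,\\(\mu,\ \mu/\sqrt r)&\text{if }\log Q<r.\end{cases}$$
In both cases $\mu^2L\le h^2\tau\le\mu^2\tau$. Define
$$\phi(x)=\mathbb Ef(x+\nu z),\qquad q=\tau-\operatorname{tr}\nabla^2\phi\ge0,\qquad\beta=\frac\ell{20h^2\tau}.$$

A *selection step* from $x$ is defined as follows.

1. Draw $s=h^2(1+\xi)$, where $\xi$ is exponential with mean one.
2. Draw $Y_1,\dots,Y_n$ independently from $\mathcal N(x,sI)$.
3. Draw an index $I$ with probabilities $p_j\propto e^{-\beta\phi(Y_j)}$, and move to $x^+=Y_I$.

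We first analyze this chain with exact values of $\phi$, and then simulate it within the budget.

**Step 1: one selection step.** Put
$$X=\frac{h^2}2\,q+\min\Big\{\frac{\beta h^2}4\|\nabla\phi\|^2,\ \frac\ell\beta\Big\}\ge0 .$$
We claim that
$$\mathbb E\big[\phi(x^+)+X(x^+)\big]\le\phi(x)+h^2\tau .\tag{4}$$

Consider the soft minimum
$$U(y_1,\dots,y_n)=-\frac1\beta\log\Big(\frac1n\sum_je^{-\beta\phi(y_j)}\Big).$$
We have $\nabla_{y_j}U=p_j\nabla\phi(y_j)$ and $\nabla_{y_j}p_j=-\beta p_j(1-p_j)\nabla\phi(y_j)$. So, on $\mathbb R^{nd}$,
$$\operatorname{tr}\nabla^2U=\tau-\sum_jp_j\Big[q(y_j)+\beta(1-p_j)\|\nabla\phi(y_j)\|^2\Big].$$
Let $A(v)\ge0$ be the expectation of the last sum when the $y_j$ are independent $\mathcal N(x,vI)$. By (F3),
$$\mathbb E[U(Y)\mid s]=\phi(x)+\frac{s\tau}2-\frac12\int_0^sA(v)\,dv .$$
Now $\mathbb Es=2h^2$. For $v\ge h^2$, the probability $\Pr(s>v)$ equals $h^2$ times the density of $s$ at $v$. Hence $\mathbb E\int_0^sA(v)\,dv\ge h^2\,\mathbb EA(s)$, and
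$$\mathbb EU(Y)\le\phi(x)+h^2\tau-\frac{h^2}2\,\mathbb E\Big[q(x^+)+\beta(1-p_I)\|\nabla\phi(x^+)\|^2\Big].\tag{5}$$

By the definition of the weights,
$$\sum_jp_j\phi(Y_j)=U(Y)-\frac1\beta\sum_jp_j\log(np_j).$$
The last sum is a relative entropy, so it is nonnegative. If some $p_j>1/2$, the entropy of $p$ is at most $\log2+(1-p_j)\log n$. The sum is then at least $p_j\log n-\log2\ge p_j\ell$. Therefore
$$\mathbb E\phi(x^+)\le\mathbb EU(Y)-\frac\ell\beta\Pr(p_I>1/2).\tag{6}$$
When $p_I\le1/2$, the gradient term in (5) is at least $\frac{\beta h^2}4\|\nabla\phi(x^+)\|^2$. Combining (5) and (6) proves (4).

**Step 2: the chain.** Starting from $x_0=0$, take
$$K=\Big\lceil\frac{\Delta+\mu^2\tau}{h^2\tau}\Big\rceil\le2Z$$
selection steps, and let $\hat x$ be uniform on $x_1,\dots,x_K$. By (F3), $\phi(0)-f^*\le Kh^2\tau$. Summing (4) gives
$$\mathbb EX(\hat x)\le2h^2\tau,\qquad\mathbb E\phi(x_k)-f^*\le2Kh^2\tau\le2\Delta+4\mu^2\tau\quad(k\le K).\tag{7}$$
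By Markov's inequality, with probability at least $0.9$ we have $X(\hat x)<20h^2\tau=\ell/\beta$. On this event,
$$\|\nabla\phi(\hat x)\|^2\le\frac{1600\,h^2\tau^2}\ell,\qquad q(\hat x)\le40\tau .\tag{8}$$

**Step 3: the output.** If $\log Q\ge r$, then $\phi=f$ and we output $\hat x$. By (8), its squared gradient is at most $C\mu^2\tau^2/(r+\log Q)$.

If $\log Q<r$, we output $\hat x+\mu z$. Smoothness and Assumption 3 give
$$\|\nabla^2f\|_F^2\le L\,(2\tau-\operatorname{tr}\nabla^2f).$$
Apply (F2) to each coordinate of $\nabla f$. Since $h^2\tau^2=\mu^2L\tau$ in this case, on the event (8) we get
$$\mathbb E_z\|\nabla f(\hat x+\mu z)\|^2\le\|\nabla\phi(\hat x)\|^2+\mu^2L\big(\tau+q(\hat x)\big)\le1641\,\mu^2L\tau .$$
Here $\mu^2L\tau\le2\mu^2\tau^2/(r+\log Q)$. After one more use of Markov's inequality, the output has squared gradient at most $C\Psi$ with probability at least $0.8$, in both cases.

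**Step 4: simulation by a $\mu$-method.** The weights depend only on the differences $\phi(Y_j)-\phi(Y_1)$ for $j\ge2$. Estimate each by the mean of $b$ independent samples of
$$F_i(Y_j+\nu z,\mathcal B)-F_i(Y_1+\nu z',\mathcal B),\tag{9}$$
with $i$ uniform and $\mathcal B,z,z'$ fresh. Given the $Y_j$, these samples are unbiased.

Definition 2.1 permits these evaluations. If $\nu=0$, each $Y_j$ is produced by a probe of scale $\sqrt s\ge\mu$. If $\nu=\mu$, the method draws the $Y_j$ itself and uses them as centers of probes.

Given $x$ and $s$, the two points in (9) are independent $\mathcal N(x,(s+\nu^2)I)$. By (F2), Assumption 1, (F1) and (F3), the second moment of (9) is at most
$$2(s+\nu^2)\Big[\sigma^2+2\kappa L\big(\phi(x)-f^*+s\tau/2\big)\Big].$$
Along the exact chain, $s$ is independent of $x$ and $\mathbb Es^2=5h^4$. By (7), the expectation of this bound is at most $C\mu^4L^2Z$. So in each step, the largest estimation error $\zeta$ satisfies
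$$\mathbb E\zeta\le C\mu^2L\sqrt{nZ/b}.$$

The estimated weights satisfy $\hat p_j\ge e^{-2\beta\zeta}p_j$, so they are within total variation $2\beta\zeta$ of the exact weights. Couple the simulated and exact chains until they first select different indices. Since $\beta\le\ell/(\mu^2L)$, this happens with probability at most $CK\ell\sqrt{nZ/b}$. Taking $b=\lceil Cn\ell^2Z^3\rceil$ with a large enough constant makes this at most $0.1$. The success probability is then at least $0.7$.

The numbers of probes and of forward passes are each at most
$$2Knb\le Cn^3Z^4\le C'\sqrt Q\,Z^4\le Q ,$$
where $C'$ is absolute and the last step uses $Q\ge CZ^8$. ∎

### B.5 Proof of Theorem 3.5

Condition on $\theta=\theta^t$, and evaluate $f,\nabla f,V,J$ at this point. The evaluation errors change each estimate by a vector $bz$ with $|b|\le\delta/\mu$. For every unit vector $v$, we have $|\mathbb E[b\langle v,z\rangle]|\le\delta/\mu$. So $g=\mathbb E\bar e$ satisfies
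$$\|g-\nabla f\|^2\le2V+2\delta^2/\mu^2 .$$
The $NH$ estimates are independent, and $\mathbb E\|\nabla f(\theta+\mu z)\|^2\le2\|\nabla f\|^2+2V$. Lemma 2.3 therefore gives
$$\mathbb E\|\bar e\|_{\mathcal H}^2\le L\|g\|^2+\frac\tau{NH}\Big(24\kappa\|\nabla f\|^2+24\kappa V+12\sigma^2+\frac{2\delta^2}{\mu^2}\Big).$$

By Assumption 2, $\mathbb Ef(\theta-\alpha\bar e)\le f-\alpha\langle\nabla f,g\rangle+\frac{\alpha^2}2\mathbb E\|\bar e\|_{\mathcal H}^2$. Expanding the inner product as in B.2 and using both conditions on $\alpha$ gives
$$\mathbb Ef(\theta-\alpha\bar e)\le f+\alpha\Big[-\frac14\|\nabla f\|^2+\frac54V+\frac{5\delta^2}{4\mu^2}+\frac{6\alpha\tau\sigma^2}{NH}\Big].$$
By Lemma 2.2(a), $\frac54V\le10LJ+\frac52L\tau\mu^2$. A jump satisfies
$$\mathbb Ef(\theta+\mu z)\le f-J+\mu^2\tau/2 .$$
Since $p=10\alpha L(1-p)$, the terms in $J$ cancel when we average the two cases:
$$\mathbb Ef(\theta^{t+1})\le f+\frac{(1-p)\alpha}4\Big[-\|\nabla f\|^2+30L\tau\mu^2+\frac{5\delta^2}{\mu^2}+\frac{24\alpha\tau\sigma^2}{NH}\Big].$$
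Sum over $t<T$ and use $1-p\ge1/11$. ∎

### B.6 Proof of Corollary 3.6

The upper bound is Theorem 3.5 with the stated $\mu$. For the lower bound we use whichever of two instances has the larger gradient at $0$.

The first is the instance of Theorem 3.1(a). Equal losses remain equal after rounding, so FedMeZO stays at $0$ with probability at least $3/4$. Its squared gradient there is $\Phi/2048$.

For the second, put $P=\delta^2/(2\mu^2\ell)$ and $\varepsilon^2=\min\{L\Delta,P\}$, and let
$$f(\theta)=\Delta\sin(\varepsilon\theta_1/\Delta).$$
This loss satisfies Assumptions 1 and 2 with $\mathcal H=\operatorname{diag}(L,0,\dots,0)$, and $\|\nabla f(0)\|=\varepsilon$. If $|z_1|<\sqrt{2\ell}$, then $|f(\pm\mu z)|<\delta$ and both losses round to zero. This holds for all $NHT$ draws with probability at least $1-2NHTe^{-\ell}=1/2$.

The larger of the two squared gradients is at least
$$c\min\Big\{L\Delta,\ \max\{P,\mu L\sqrt{\tau\Delta}\},\ \max\{P,\mu^2L^2d\}\Big\}.$$
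The first maximum is at least $(P\mu^2L^2\tau\Delta)^{1/3}$, and the second is at least $(P\mu^2L^2d)^{1/2}$. Substituting $P\mu^2=\delta^2/(2\ell)$ completes the proof. ∎
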